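# Optimal Attribute-Based Object Recognition Using Predictive Value Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study object recognition from repeated outputs of attribute classifiers that may answer "uncertain", when only their predictive values and a minimum detection rate are known. Luan, Yang, Fermüller and Baras proved that their fusion rule converges if the attribute sets are not nested, the views are random, and the predictive values are sufficiently high. We determine exactly when their rule converges and exactly when any rule can. We then give an explicit MAP rule that tolerates adaptive views and drifting, dependent classifiers. For prescribed views it is exactly minimax, for every number of objects and every sample size. For an agent that chooses its views, we prove that the optimal worst-case error equals the Bayes error of one known model up to a factor $e^{O(\sqrt K)}$, where $K$ is the number of observations.

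## 1 Introduction

An agent that observes an object many times can afford classifiers that answer only when they are confident. Luan et al. [1] built a recognition system on this idea. Each attribute classifier has one threshold with a high positive predictive value (PPV) and one with a high negative predictive value (NPV). Scores between the two are discarded as uncertain, and the other answers are fused by a maximum a posteriori (MAP) rule.

Their main result [1, Theorem 2] makes three assumptions. Random sampling gives all classifiers the same chance of working in their reliable regions. All detection rates there exceed some $A>0$. No object's set of positive attributes is contained in another's. The conclusion is that the estimate converges to the true object if the PPVs and NPVs are high enough. This leaves open how high they must be, and how well any rule can do with a given number of observations.

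Our starting point is that uncertain answers carry evidence. A PPV guarantee limits how often a classifier can fire when its attribute is absent. A detection rate guarantee limits how often it can stay silent when the attribute is present. Comparing these limits gives a weight for each of the three answers. The weights are computed offline, and online the agent only adds them up.

This paper makes three contributions. 1) In the model of [1], we find the necessary and sufficient condition for the rule of [1] to converge (Theorem 1), and the one for any rule to converge (Theorem 2). The latter is that every two objects differ in some attribute whose prior probability $w$ and PPV $p^+$ satisfy
$$p^+\ge \frac{w}{w+A(1-w)}.$$
It allows nested attribute sets and does not involve the NPV. 2) We prove finite-sample bounds for a new MAP rule without independence or stationarity (Theorem 3), and prove its exact minimax optimality for prescribed views (Theorem 4). 3) We show that any active policy for the least favorable classifiers can be made to work for all admissible classifiers with no loss in its error exponent (Theorem 5).

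## 2 Related Work

We know of no later sharpening of the theorem of [1]. The closest results are in robust hypothesis testing.

For two hypotheses, Huber [2] and Huber and Strassen [3] obtain exact minimax tests from least favorable pairs of distributions. Lemma 1 constructs such a pair using the ROC convex hull of Provost and Fawcett [4], and Lemma 2 is the classical comparison argument. We claim neither idea as new. Brandão et al. [5] and Modak et al. [6] find optimal error exponents for two hypotheses against an adaptive adversary. Boroumand and Guillén i Fàbregas [7] study tests with mismatched weights, of which the rule of [1] is a multiclass example.

With more than two hypotheses, Huber's solution does not carry over in general, as Fauß et al. explain [8]. Available results include implicit optimality conditions for sequential tests [9] and saddle points for moment-constrained classes [10]. We show that the attribute structure gives an explicit exact solution. The monotonicity we use is familiar from semirandom models, where helpful changes preserve an optimal solution [11].

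Active testing goes back to Chernoff [12]. For known distributions and a fixed budget, Nitinawarat et al. [13] bound the optimal exponent and show that adaptivity can improve it already for three hypotheses. The passive theory therefore does not settle the active case. Blanc and Valiant [14] give a black-box reduction between adversary models, with additive error and polynomially more samples. Our reduction concerns adaptive sensing and controls probabilities multiplicatively, which preserves exponentially small errors. To our knowledge this reduction, and Lemma 3 on which it rests, are new.

## 3 Assumptions and Formulation

Section 3.1 defines the two fusion rules. Section 3.2 gives the exact requirements on the predictive values. Section 3.3 proves convergence of the new rule. Sections 3.4 and 3.5 treat optimality for prescribed and for actively chosen views.

There are $N\ge2$ objects $o_j$ with priors $\pi_j>0$ and binary attributes $f_{ij}$, $1\le i\le M$. The sets $I_j=\{i:f_{ij}=1\}$ are distinct. Put $D_{jg}=I_j\triangle I_g$ and $w_i=\sum_j\pi_jf_{ij}$. Constant attributes are omitted, so $0<w_i<1$.

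Frame $k$ is taken from a view $E^k$, one of $V$ possible viewing conditions. Classifier $i$ outputs $Z_i^k\in\{1,u,0\}$, where $u$ means uncertain. As in [1], the output is *retained* only if $E^k$ lies in the classifier's reliable region $R_i$. All rules see only the views and the retained outputs. After $K$ frames, classifier $i$ has $n_i$ retained outputs, of which $n_i^+$ equal 1 and $n_i^-$ equal 0.

Let $d_i,v_i$ be the probabilities of the outputs $1,0$ when attribute $i$ is present, and let $q_i,s_i$ be their probabilities when it is absent. Fix $p_i^+\in(w_i,1)$ and $p_i^-\in(1-w_i,1)$, and define
$$\bar q_i=\frac{w_i(1-p_i^+)}{(1-w_i)p_i^+},\qquad \bar v_i=\frac{(1-w_i)(1-p_i^-)}{w_ip_i^-}.$$
Both lie in $(0,1)$. By Bayes' formula, the PPV is at least $p_i^+$ exactly when $q_i\le\bar q_id_i$, and the NPV is at least $p_i^-$ exactly when $v_i\le\bar v_is_i$. In each case equality corresponds to equality.

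**The stationary model.** This is the setting of [1, Theorem 2]. The views are i.i.d. and independent of the object, with $\rho_i=P(E^k\in R_i)>0$. Given the object and the views, the outputs are independent. For a given $A\in(0,1)$, their fixed but unknown rates satisfy
$$d_i>A,\quad s_i>0,\quad q_i=\bar q_id_i,\quad v_i=\bar v_is_i,\quad d_i+v_i\le1,\quad q_i+s_i\le1. \tag{1}$$
A rule is *consistent* if, for every object and all rates satisfying (1), it is almost surely correct for all large $K$.

**The general model.** Here $p_i^\pm$ are only lower bounds. We also know that $d_i\ge A_i$ and $s_i\ge B_i$, where $0<A_i<1$ and $0\le B_i<1$. The output laws for a present and an absent attribute then range over
$$\mathcal P_{i1}=\{P:P(1)\ge A_i,\ P(0)\le\bar v_i\},\qquad \mathcal P_{i0}=\{P:P(1)\le\bar q_i,\ P(0)\ge B_i\}.$$
Every such law can occur, since the classifier may be perfect on the other class.

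The agent may choose views using past outputs and fresh random numbers. Order the retained outputs by frame, and within a frame by $i$. A process is *admissible* for $o_j$ if each retained $Z_i^k$, given everything preceding it, has a conditional law in $\mathcal P_{i,f_{ij}}$. The rates may thus change adversarially.

A process is *weakly admissible* if this is required only given the history up to and including the choice of $E^k$. This allows arbitrary dependence within a frame. Stationary processes are admissible with $A_i=A$ and $B_i=0$.

### 3.1 Inference

Put $a_i=-\log\bar q_i$ and $b_i=-\log\bar v_i$. Taking logarithms in [1, Eq. (6)] and dropping a term common to all objects shows that the rule of [1] maximizes
$$S_j^\circ=\log\pi_j+\sum_{i\in I_j}(a_in_i^+-b_in_i^-). \tag{2}$$

We now construct different weights, omitting the index $i$. Let $U_0=\emptyset$, $U_1=\{1\}$, $U_2=\{1,u\}$ and $U_3=\{1,u,0\}$. Let $(x_r,y_r)$, for $r=0,\dots,3$, be the points
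$$(0,0),\quad(\min(\bar q,1-B),\,A),\quad(1-B,\,\max(A,1-\bar v)),\quad(1,1).$$
Then $\mathcal P_1$ is defined by the inequalities $P(U_r)\ge y_r$, and $\mathcal P_0$ by $P(U_r)\le x_r$.

Let $h$ be the least concave majorant of these points on $[0,1]$. Its corners, including the endpoints, have indices $0=r_0<\dots<r_T=3$. Its slopes decrease strictly. They are finite because $x_1>0$, and positive because $y_1,y_2<1$. For $z\in U_{r_t}\setminus U_{r_{t-1}}$, let $\ell(z)$ be the logarithm of the $t$-th slope. Define two laws by
$$Q_0(U_r)=x_r,\qquad Q_1(U_r)=h(x_r).$$

**Lemma 1.** *(i) We have $Q_f\in\mathcal P_f$ and $Q_1=e^\ell Q_0$. Every value of $\ell$ is taken on the common support of $Q_0$ and $Q_1$.*

*(ii) For $f\in\{0,1\}$, $P\in\mathcal P_f$ and nonincreasing $\phi$,*
$$\mathbb E_P\,\phi((2f-1)\ell)\le\mathbb E_{Q_f}\phi((2f-1)\ell).$$

*(iii) $Q_0\ne Q_1$ if and only if $A>\bar q$, or $B>\bar v$, or $A+B>1$.*

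*Proof.* Membership follows from $h(x_r)\ge y_r$. On $[x_{r_{t-1}},x_{r_t}]$, which has positive length, $h$ is affine with slope $e^\ell$. This gives the rest of (i).

The upper level sets of $\ell$ are the sets $U_{r_t}$. At a corner, $Q_1(U_{r_t})=y_{r_t}$ and $Q_0(U_{r_t})=x_{r_t}$. So $Q_1$ minimizes the probability of each upper level set over $\mathcal P_1$, and $Q_0$ maximizes it over $\mathcal P_0$. This stochastic ordering is (ii).

Finally, $Q_0\ne Q_1$ exactly when $y_1>x_1$ or $y_2>x_2$, which is (iii). ∎

Call a classifier *informative* if it meets the condition in (iii). In the *reference model* $Q^j$, each retained output of classifier $i$ is a fresh draw from $Q_{i,f_{ij}}$. This process is admissible for $o_j$. Our rule $\psi_\pi$ maximizes
$$S_j=\log\pi_j+\sum_{i\in I_j}\ \sum_{k\le K:\,E^k\in R_i}\ell_i(Z_i^k), \tag{3}$$
with ties going to the smallest index. By Lemma 1(i), it is a MAP rule for the reference model.

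When $B_i=0$ and $A_i=A>\bar q_i$, the weights are
$$\ell_i(1)=\log\frac{A}{\bar q_i},\qquad \ell_i(u)=\ell_i(0)=\log\frac{1-A}{1-\bar q_i}.$$
In this case an uncertain answer counts exactly as much as a negative one.

### 3.2 System Requirement for the Predictive Value

This subsection concerns the stationary model. We begin with the rule of [1]. Define
$$\gamma_i=Aa_i-b_i\min\{1-A,\ \bar v_i(1-\bar q_iA)\},\qquad \Gamma_{jg}=\sum_{i\in I_j\setminus I_g}\rho_i\gamma_i-\sum_{i\in I_g\setminus I_j}\rho_i\bar q_ia_i .$$

**Theorem 1.** *Rule (2) is consistent if and only if $\Gamma_{jg}\ge0$ for all ordered pairs $j\ne g$. If $\Gamma_{jg}<0$, there are rates satisfying (1) under which the true object $o_j$ is almost surely rejected for all large $K$.*

*Proof.* Let $o_j$ be the true object. By the strong law of large numbers,
$$\frac{S_j^\circ-S_g^\circ}{K}\longrightarrow\sum_{i\in I_j\setminus I_g}\rho_i(a_id_i-b_iv_i)+\sum_{i\in I_g\setminus I_j}\rho_i(b_is_i-a_iq_i). \tag{4}$$
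The constraints (1) allow exactly the pairs $(d_i,v_i)$ with
$$A<d_i<1,\qquad 0<v_i\le\min\{1-d_i,\ \bar v_i(1-\bar q_id_i)\}.$$
The last bound decreases in $d_i$. Hence $a_id_i-b_iv_i>\gamma_i$, and $\gamma_i$ is approached as $d_i\downarrow A$ with $v_i$ maximal. Also $b_is_i-a_iq_i>-\bar q_ia_i$, and this bound is approached as $s_i\downarrow0$ with $d_i=1-\bar v_is_i$.

The rates of different classifiers can be chosen separately. So the limit in (4) always exceeds $\Gamma_{jg}$, and its infimum is $\Gamma_{jg}$. Both claims follow. ∎

This contains the theorem of [1]. Indeed, $\gamma_i\ge Aa_i-1/e$ and $\bar q_ia_i\le1/e$, while $a_i\to\infty$ as $p_i^+\to1$. For non-nested attribute sets, high PPVs alone therefore suffice. If $I_j\subset I_g$, however, then $\Gamma_{jg}<0$ for all predictive values below 1. The next theorem shows that this restriction comes from the rule.

**Theorem 2.** *A consistent rule exists if and only if, for every $j\ne g$, some $i\in D_{jg}$ satisfies*
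$$p_i^+\ge\frac{w_i}{w_i+A(1-w_i)}. \tag{5}$$
*One rule, which uses none of $A$, $\rho_i$, $p_i^-$, is consistent whenever this holds. If it fails, then for every $K$, every rule errs with probability at least $1/2$ for some object and some rates satisfying (1).*

In other words, one sufficiently precise attribute per pair of objects is enough, however many other attributes there are.

*Proof.* Inequality (5) says that $\bar q_i\le A$. The condition is therefore $A^*\le A$, where
$$A^*=\max_{j\ne g}\ \min_{i\in D_{jg}}\bar q_i.$$
The set $J=\{i:\bar q_i\le A^*\}$ meets every $D_{jg}$. Declare $i\in J$ present when $n_i^+>\bar q_in_i$. Return the object matching these declarations on $J$, or $o_1$ if there is none. If $A^*\le A$, then $q_i<\bar q_i\le A<d_i$ for all $i\in J$. By the strong law, all declarations are eventually correct.

Conversely, suppose $\bar q_i>A$ for all $i\in D_{jg}$. For each such $i$, choose $x\in(A,\bar q_i)$ and consider the two classifiers
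$$(d_i,v_i,q_i,s_i)=(x,\ y,\ \bar q_ix,\ y/\bar v_i)\quad\text{and}\quad(x/\bar q_i,\ \bar v_iy,\ x,\ y).$$
Both satisfy (1) for small $y>0$. Use the first with whichever of $o_j,o_g$ has attribute $i$, and the second with the other object. Outside $D_{jg}$, use the same classifiers for both. The observations then have the same law under the two objects, so the two error probabilities sum to at least 1. ∎

The gap between the two theorems is unbounded even without nesting. Take two equally likely objects with $I_1=\{1\}$ and $I_2=\{2,\dots,M\}$, equal $\rho_i$, and a common PPV. Rule (2) needs $\bar q<A/(M-1)$, whereas Theorem 2 needs only $\bar q\le A$.

### 3.3 Asymptotic Correctness of the MAP Estimation

We now turn to the general model and rule (3). Put
$$c_i=-\log\sum_z\sqrt{Q_{i0}(z)Q_{i1}(z)},\qquad H_{jg}(K)=\sum_{i\in D_{jg}}c_in_i .$$
Here $c_i\ge0$, with strict inequality exactly for informative classifiers. When $o_j$ is the true object, write $\xi_i^k=(2f_{ij}-1)\ell_i(Z_i^k)$. Then
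$$S_j-S_g=\log\frac{\pi_j}{\pi_g}+\sum_{i\in D_{jg}}\ \sum_{k\le K:\,E^k\in R_i}\xi_i^k. \tag{6}$$

**Theorem 3.** *Let the views be chosen by any policy, and let the process be weakly admissible for $o_j$. For $g\ne j$, $x\ge0$ and $\nu=|D_{jg}|$,*
$$P\big(\exists K:\ H_{jg}(K)\ge x\text{ and }S_g\ge S_j\big)\le\Big(\sqrt{\pi_g/\pi_j}\;e^{-x}\Big)^{1/\nu}. \tag{7}$$
*For admissible processes one may take $\nu=1$. Almost surely on the event that $H_{jg}(K)\to\infty$ for all $g\ne j$, the rule $\psi_\pi$ is eventually correct.*

*Conversely, if the views are prescribed and some $H_{jg}$ with $j\ne g$ stays bounded, no rule is almost surely eventually correct for all admissible processes.*

So the informative classifiers need not be used with any positive frequency. It is enough that each pair of objects is separated infinitely often.

*Proof.* Put $W_i^k=\exp(c_i-\xi_i^k/2)$ for retained outputs, and $W_i^k=1$ otherwise. By Lemma 1, $W_i^k$ has conditional mean at most 1. Therefore
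$$X_K=\prod_{k\le K}\ \prod_{i\in D_{jg}}(W_i^k)^{1/\nu}$$
is a nonnegative supermartingale with $X_0=1$. For $\nu=|D_{jg}|$ this follows from the AM–GM inequality within each frame. For an admissible process and $\nu=1$, it follows by conditioning on one output at a time.

By (6), the event in (7) forces $X_K^\nu\ge e^x\sqrt{\pi_j/\pi_g}$ for some $K$. Ville's inequality [15], $P(\sup_KX_K\ge t)\le1/t$, gives (7).

If $H_{jg}\to\infty$ and $S_g\ge S_j$ infinitely often, then the event in (7) occurs for every $x$. This has probability zero.

For the converse, only finitely many outputs have different laws under $Q^j$ and $Q^g$, and these laws have equal supports. Hence $Q^j$ and $Q^g$ have the same null sets. No estimate can converge almost surely to $o_j$ under one and to $o_g$ under the other. ∎

### 3.4 Exact Optimality of the MAP Estimation

For a possibly randomized rule $\psi$, let $r_j(\psi)$ be the supremum of $P(\psi\ne o_j)$ over all processes admissible for $o_j$. We first record a comparison lemma.

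**Lemma 2.** *Let the process be admissible for $o_j$, and suppose the past determines the views of the next $m$ frames. Let $\Phi$ be a function of the retained $\xi_i^k$ in these frames, nonincreasing in each. Then $\mathbb E[\Phi\mid\text{past}]\le\mathbb E_{Q^j}\Phi$, where the right side uses the same views.*

*Proof.* Condition on everything before the last output. By Lemma 1(ii), replacing that output by an independent reference output does not decrease the expectation. After it is integrated out, the function is still nonincreasing in the other variables. Repeat backwards through the outputs. ∎

**Theorem 4.** *Fix any $K$ and any views $E^1,\dots,E^K$.*

*(a) For every $j$, $r_j(\psi_\pi)=Q^j(\psi_\pi\ne o_j)$.*

*(b) With $z$ ranging over the arrays of retained outputs,*
$$\min_\psi\sum_j\pi_jr_j(\psi)=\sum_j\pi_jr_j(\psi_\pi)=1-\sum_z\max_j\pi_jQ^j(z).$$

*(c) For every rule $\psi$, there is a mixture $\psi'$ of rules (3), with the same weights $\ell_i$ and various positive priors, such that $r_j(\psi')\le r_j(\psi)$ for all $j$. In particular, such a mixture minimizes $\max_jr_j$.*

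*If $A_i=A$ and $B_i=0$, all three statements remain true when the supremum defining $r_j$ is restricted to independent outputs with fixed rates satisfying (1).*

This means that no rule, however it tries to learn the unknown rates, improves on additive scoring in the worst case.

*Proof.* By (6), increasing any $\xi_i^k$ weakly increases $S_j-S_g$ for all $g$ simultaneously. With our tie-breaking, the indicator of $\{\psi_\pi\ne o_j\}$ is thus nonincreasing in each $\xi_i^k$. Lemma 2 and the admissibility of $Q^j$ give (a). The argument applies to any positive prior in (3).

Every rule satisfies
$$r_j(\psi)\ge Q^j(\psi\ne o_j). \tag{8}$$
The rule $\psi_\pi$ minimizes the $\pi$-average of the right side, and it attains equality in (8). This gives (b).

For (c), let $C$ be the convex hull of the reference error vectors of the rules $\psi_\lambda$, over all positive priors $\lambda$. There are finitely many such rules, so $C$ is compact. Let $e$ be the reference error vector of $\psi$.

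Suppose $e\notin C+\mathbb R_+^N$. Strict separation gives a nonzero $\lambda\ge0$ with $\lambda\cdot e<\min_{c\in C}\lambda\cdot c$. After a small perturbation and normalization, $\lambda$ is a positive prior. This contradicts the Bayes optimality of $\psi_\lambda$. So some $c\in C$ satisfies $c\le e$. By (a) and (8), the corresponding mixture has $r_j(\psi')\le c_j\le e_j\le r_j(\psi)$. Minimizing $\max_jc_j$ over $C$ gives a minimax mixture.

For the last claim, it suffices to check that (8) survives the restriction. The laws $Q_{i1}$ and $Q_{i0}$ put masses $\max(A,\bar q_i)$ and $\bar q_i$ on 1, and the rest on $u$. Let all $s_i\downarrow0$. Take $d_i\downarrow\max(A,\bar q_i)$ for $i\in I_j$, and $d_i=1-\bar v_is_i$ otherwise. The resulting laws satisfy (1) and converge to $Q^j$, so (8) follows by continuity. ∎

### 3.5 Optimality for an Active Agent

A *policy with budget $K$* chooses at most $K$ views adaptively and then names an object. Any view may be chosen at any time. The monotonicity argument above no longer applies, because changing one output also changes the later views.

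Instead, we convert real outputs into simulated outputs whose law is bounded by a constant multiple of the reference law. The converter must work without knowing whether the attribute is present.

**Lemma 3.** *Let $\mu_0,\mu_1$ be strictly positive probability laws on a finite set $\mathcal Y$, and let $\Lambda=\log(\mu_1/\mu_0)$. There are a Markov kernel $\kappa(y\mid\lambda)$ from the range of $\Lambda$ to $\mathcal Y$, a function $\varphi_1(y,\lambda)$ nonincreasing in $\lambda$, and a function $\varphi_0(y,\lambda)$ nondecreasing in $\lambda$, such that for $f=0,1$ and all $y,\lambda$,*
$$\kappa(y\mid\lambda)\le\varphi_f(y,\lambda),\qquad \mathbb E_{Y\sim\mu_f}\,\varphi_f(y,\Lambda(Y))\le6\,\mu_f(y).$$

The constant does not depend on $\mathcal Y$, so the lemma can be applied to arbitrarily long blocks of outputs.

*Proof.* Partition $(0,1)$ into intervals $T_y$ of length $\mu_0(y)$, arranged in order of increasing $\Lambda(y)$. Put $\theta=e^{\Lambda(y)}$ on $T_y$. Then $\theta$ is a positive nondecreasing probability density, and $\int_{T_y}\theta=\mu_1(y)$. Let $F(x)=\int_0^x\theta$ and $G(x)=1-x$. Define
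$$k(t\mid x)=\begin{cases}\dfrac{2\theta(t)}{F(x)}\,\mathbf 1\{F(x)/2\le F(t)\le F(x)\}&\text{if }F(x)/G(x)\ge\theta(x),\\[2ex]\dfrac{2}{G(x)}\,\mathbf 1\{G(x)/2\le G(t)\le G(x)\}&\text{otherwise.}\end{cases}$$
In both cases this is a probability density in $t$.

The ratio $F/G$ is continuous and increases strictly from $0$ to $\infty$. So for each $t$ there is a unique $t^*$ with $F(t^*)/G(t^*)=\theta(t)$. Put
$$g_1(t,x)=\frac{2\theta(t)}{F(t)}\mathbf 1\{F(x)\le2F(t)\}+\frac{2}{G(t^*)}\mathbf 1\{x\le t^*\},$$
$$g_0(t,x)=\frac{2}{G(t)}\mathbf 1\{G(x)\le2G(t)\}+\frac{2}{G(t^*)}\mathbf 1\{x\ge t^*\}.$$
As functions of $x$, $g_1$ is nonincreasing and $g_0$ is nondecreasing. We claim that $k\le g_1$ and $k\le g_0$. Assume $k(t\mid x)>0$.

In the first case, $F(t)\le F(x)\le2F(t)$, so the first term of $g_1$ bounds $k$. Also $t\le x$, so $F(x)/G(x)\ge\theta(x)\ge\theta(t)$, and hence $x\ge t^*$. Thus $k\le2\theta(t)/F(t^*)=2/G(t^*)$, which is the second term of $g_0$.

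In the second case, $G(t)\le G(x)\le2G(t)$, so the first term of $g_0$ bounds $k$. Also $t\ge x$, so $F(x)/G(x)<\theta(x)\le\theta(t)$, and hence $x<t^*$. Thus $k\le2/G(t^*)$, which is the second term of $g_1$. The claim is proved.

Integrating over $x$ gives
$$\int_0^1g_1(t,x)\theta(x)\,dx\le4\theta(t)+\frac{2F(t^*)}{G(t^*)}=6\theta(t),\qquad\int_0^1g_0(t,x)\,dx\le6. \tag{9}$$

Given $\lambda$, let $X$ be uniform on the interval $\{\log\theta=\lambda\}$, and define
$$\kappa(y\mid\lambda)=\mathbb E\int_{T_y}k(t\mid X)\,dt,\qquad\varphi_f(y,\lambda)=\mathbb E\int_{T_y}g_f(t,X)\,dt.$$
These intervals are ordered by $\lambda$, so the monotonicity and the pointwise bounds carry over. If $\lambda=\Lambda(Y)$ with $Y\sim\mu_f$, then $X$ has density $\theta$ for $f=1$ and is uniform for $f=0$. Integrating (9) over $T_y$ finishes the proof. ∎

Let $\varepsilon(K)$ be the infimum of $\sum_j\pi_jr_j(\sigma)$ over policies $\sigma$ with budget $K$. Let $\varepsilon^*(K)$ be the least Bayes error of such a policy in the fully known reference model. Put
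$$\omega=\prod_i\sum_z\min(Q_{i0}(z),Q_{i1}(z))\in(0,1].$$

**Theorem 5.** *(a) For every policy $\sigma$ with budget $K$ and every integer $m\ge1$, there is a policy $\sigma'$ with budget $K+V(m-1)$ such that*
$$r_j(\sigma')\le6^{M(K/m+V)}\,Q^j(\sigma\ne o_j)\qquad\text{for all }j.$$

*(b) For every $K\ge1$,*
$$\varepsilon^*(K)\le\varepsilon(K)\le6^{MV}\big(6^M\omega^{-V}\big)^{\sqrt K}\,\varepsilon^*(K).$$

Hence $K^{-1}\log(\varepsilon(K)/\varepsilon^*(K))\to0$. An active agent facing unknown, adversarially changing classifiers has the same optimal error exponent as one facing the known reference classifiers.

*Proof.* (a) Draw the random numbers of $\sigma$ first and condition on them. We may then treat $\sigma$ as deterministic.

The policy $\sigma'$ runs $\sigma$ on simulated frames and returns its answer. It keeps one queue of simulated frames for each view. When $\sigma$ requests a view $e$ whose queue is empty, $\sigma'$ takes $m$ real frames from $e$. For each $i$ with $e\in R_i$, it computes the sum $\lambda_i$ of the $m$ weights $\ell_i(Z_i^k)$. It then draws $y_i\sim\kappa_i(\cdot\mid\lambda_i)$, independently over $i$.

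Here $\kappa_i$ and $\varphi_{i,f}$ come from Lemma 3, applied to $Q_{i0}^{\otimes m}$ and $Q_{i1}^{\otimes m}$ on their common support. By Lemma 1(i), $\lambda_i$ lies in the domain of $\kappa_i$. The strings $y_i$ form a block of $m$ simulated frames, which enter the queue and are handed to $\sigma$ on request.

At the end, each queue holds at most $m-1$ unused frames. So $\sigma'$ takes at most $K+V(m-1)$ real frames, in at most $K/m+V$ blocks.

Let the real process be admissible for $o_j$, and fix a possible block $(y_i)$. The product $\prod_i\varphi_{i,f_{ij}}(y_i,\lambda_i)$ has nonnegative factors and is nonincreasing in each $\xi_i^k$. By Lemma 2, independence in the reference model, and Lemma 3,
$$P\big(\text{block}=(y_i)\mid\text{past}\big)\le\mathbb E\Big[\prod_i\varphi_{i,f_{ij}}(y_i,\lambda_i)\,\Big|\,\text{past}\Big]\le6^M\prod_iQ_{i,f_{ij}}^{\otimes m}(y_i).$$

The simulated blocks determine the whole run, including the view of each next block. Multiply the bounds along a complete sequence of blocks. Its probability is at most $6^{M(K/m+V)}$ times its probability when blocks are drawn from the reference law. In the latter case, every frame handed to $\sigma$ is a fresh reference frame. Summing over the sequences that end in an error proves (a).

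(b) The lower bound follows from the admissibility of $Q^j$. For the upper bound, we first show that
$$\varepsilon^*(n)\le\omega^{-1}\varepsilon^*(n+1). \tag{10}$$
For each view $e$, let $\zeta_e$ be the normalized product of the measures $\min(Q_{i0},Q_{i1})$ over the classifiers reliable at $e$. Under every object, the reference law of a frame at $e$ is at least $\omega\zeta_e$. In a policy with budget $n+1$, replace frame $n+1$ by an artificial draw from $\zeta_e$. This gives a policy with budget $n$ whose error is at most $\omega^{-1}$ times larger, proving (10).

Now take $m=\lceil\sqrt K\rceil$ and $K'=K-V(m-1)$. If $K'\ge0$, then (a) and (10) give
$$\varepsilon(K)\le6^{M(\sqrt K+V)}\varepsilon^*(K')\le6^{M(\sqrt K+V)}\omega^{-V\sqrt K}\varepsilon^*(K).$$
If $K'<0$, then $K<V\sqrt K$, and guessing without observations gives $\varepsilon(K)\le\varepsilon^*(0)\le\omega^{-K}\varepsilon^*(K)$. ∎

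Taking $m=\lceil\delta K/V\rceil$ in (a), for $\delta>0$, gives another trade-off. With budget $(1+\delta)K$, the loss factor is at most $6^{MV(1+1/\delta)}$, independently of $K$. The proofs of Theorem 4(a)–(c) and Theorem 5 use only parts (i) and (ii) of Lemma 1. They therefore apply to any finite-output classifiers with a pair of laws having those properties.

## 4 Examples

We evaluate the requirements at the design values of [1], $p^\pm=0.96$ and $A=0.09$, with uniform priors and equal $\rho_i$. These calculations concern all classifiers meeting those values. They say nothing about the measured performance of the particular classifiers in [1].

**EXAMPLE ONE:** The nine objects of [1, Table 1] have non-nested attribute sets. Only the wide mouth bottle shape belongs to $I_5\setminus I_8$. It has $w=1/9$, $\bar q=1/192$ and $\bar v=1/3$. The set $I_8\setminus I_5$ consists of bottle shape and red, each with $w=1/3$ and $\bar q=1/48$. Thus
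$$\Gamma_{58}/\rho=0.09\log192-\tfrac13\Big(1-\tfrac{0.09}{192}\Big)\log3-\tfrac{2}{48}\log48\approx-0.054.$$
By Theorem 1, these design values do not guarantee convergence of rule (2).

**EXAMPLE TWO:** In the same table, fine shape and color separate all nine objects, and these attributes have $w_i\le1/3$. Objects 8 and 9 differ only in two attributes with $w_i=1/3$. By Theorem 2, a common PPV permits consistent recognition exactly when $p^+\ge50/59\approx0.8475$. For every larger PPV, including $0.96$, rule (3) converges by Theorem 3.

**EXAMPLE THREE:** Take two objects with $I_1=\{1\}$ and $I_2=\emptyset$. The sets are nested, so rule (2) is inconsistent. Here $\bar q=1/24<A$. By Theorem 4, after $n$ retained outputs rule (3) attains the optimal value of $(r_1+r_2)/2$, namely
$$\frac12\sum_{t=0}^n\binom nt\min\big\{A^t(1-A)^{n-t},\ \bar q^{\,t}(1-\bar q)^{n-t}\big\}.$$

## 5 Conclusions

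We replaced the requirement of sufficiently high predictive values by exact conditions, both for the rule of [1] and for arbitrary rules. An additive score that also counts uncertain answers converges under much weaker assumptions and is exactly minimax for prescribed views. For an active agent, the robust problem reduces to one known model with no loss in the error exponent.

The optimality results concern admissible processes. Under arbitrary dependence within a frame, we prove convergence and the bound (7), but not optimality of the rate. We also leave open whether the factor $e^{O(\sqrt K)}$ in Theorem 5 can be reduced.
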